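# Online Selective Sampling Without a Noise Model: Near-Optimal Trade-Offs for Every Marginal and Every Law of Well-Specified Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In online selective sampling, a learner predicts the labels of an iid stream and pays for each label it asks to see. When labels are noisy, the best balance between regret and queries depends on the marginal distribution and on the law of the noise rate. We show that neither needs to be known, provided the Bayes classifier belongs to the hypothesis class.

For every class of binary classifiers of VC dimension $d<\infty$, we give one algorithm whose only input is a query budget. We compare it with any competitor that keeps to this budget and is told both the marginal and the exact law of the noise rate. Both are judged in the worst case over the target and the placement of the noise. At every horizon $T$, our algorithm exceeds the budget, and the competitor's regret plus one, by a factor of at most $d^2\,\mathrm{polylog}(dT)$. The proof also identifies the optimal trade-off curve up to such factors. A competitor that is also told where the noise lies cannot be matched.

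## 1 Introduction

A learner that predicts labels as data arrive must decide how much supervision to buy. Hanneke and Yang (2021) proposed studying the whole curve of achievable pairs of mistakes and queries, for an arbitrary hypothesis class. For noiseless labels, they found that this curve becomes interesting once the marginal distribution is fixed. In their main example, a good learner ignores many uncertain points and waits for rare ones that are far more informative.

Noise makes this decision harder. A rare region is worth waiting for only if its labels carry enough signal. For a region of mass $u$, the signal that can be guaranteed depends on the noisiest $u$-fraction of the data. A class may have informative regions at many scales, so the right strategy can depend on the entire distribution of the noise rate. The standard noise models summarize this distribution by one or two parameters.

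We compare the learner directly with an opponent who knows the entire distribution, and who also knows the marginal. Our main result is that, when the Bayes classifier is in the class, a single algorithm with none of this information nearly matches every such opponent, at every budget and horizon.

### 1.1 Definitions

Let $\mathcal H$ be a class of classifiers $\mathcal X\to\{-1,1\}$ of VC dimension $1\le d<\infty$. We make the usual measurability assumptions. A *type* is a pair $(\mathcal P,\lambda)$ consisting of a distribution $\mathcal P$ on $\mathcal X$ and a distribution $\lambda$ on $[0,1]$, called the *noise law*.

An *instance* of this type consists of a target $f^\star\in\mathcal H$ and any joint law of $(X,G)$ with $X\sim\mathcal P$ and $G\sim\lambda$. Given $(X,G)$, the label $Y$ equals $f^\star(X)$ with probability $(1+G)/2$. The variable $G$ is not observed. Define the *margin function* $\gamma(x)=\mathbb E[G\mid X=x]$, so that
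$$\mathbb E[Y\mid X=x]=\gamma(x)f^\star(x).$$
Let $\Gamma(\mathcal P,\lambda)$ be the set of margin functions that arise in this way. The excess risk of a classifier $h$ is
$$\mathrm{ex}(h)=\int_{\{h\ne f^\star\}}\gamma\,d\mathcal P.$$
Every distribution with a Bayes classifier in $\mathcal H$ is an instance, with $G=|\mathbb E[Y\mid X]|$. We call such noise *well-specified*.

The examples $(X_t,Y_t)$ are iid. In round $t$, a possibly randomized *selective sampler* sees $X_t$, predicts $\hat Y_t$, and then chooses whether to query $Y_t$. Its regret after $T$ rounds is
$$\mathbb E\sum_{t\le T}\big(\mathbb 1[\hat Y_t\ne Y_t]-\mathbb 1[f^\star(X_t)\ne Y_t]\big)=\mathbb E\sum_{t\le T}\gamma(X_t)\mathbb 1[\hat Y_t\ne f^\star(X_t)].$$
Write $\mathcal R_T(\mathcal A;\mathcal P,\lambda)$ for the supremum of the regret of $\mathcal A$ over instances of type $(\mathcal P,\lambda)$. Write $\mathcal Q_T(\mathcal A;\mathcal P,\lambda)$ for the corresponding supremum of its expected number of queries.

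A *pool-based learner* receives $n$ iid points at once, reveals some of their labels adaptively, and outputs a classifier. Throughout, $\log$ has base 2, and $a\lesssim b$ means $a\le cb$ for a numerical constant $c$.

### 1.2 Related Work

**Online Selective Sampling.** Hanneke and Yang (2021) treat the noiseless case. Their general distribution-dependent algorithm uses $\mathcal P$ and is analyzed when the splitting index is bounded away from zero. They leave concise general bounds open. With noise, Dekel, Gentile, and Sridharan (2012) and Sekhari et al. (2023) rely on a model of the conditional label probability, and Huang, Salgia, and Zhao (2019) use disagreement regions. Camilleri et al. (2021) study the trade-off between labels and stream length for linear best-arm identification.

**Pool-Based Active Learning.** Dasgupta (2005) introduced the splitting index, which describes noiseless learning under a fixed marginal. Hanneke and Yang (2015) give near-matching distribution-free bounds under several noise models, and leave the case of a fixed marginal open. Hanneke (2025) determines the distribution-free first-order agnostic rate. Katz-Samuels et al. (2021) obtain instance-dependent upper bounds through experimental design.

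The closest competitive guarantee is that of Price and Zhou (2023). Their learner knows the marginal, may query arbitrary points, and seeks excess error at least a constant multiple of the noise rate. Its overhead is logarithmic in a covering number. It does not need well-specified noise and has a better dependence on $d$, so neither result contains the other.

**Adaptation.** Koltchinskii (2010) and Hanneke (2011) adapt to Tsybakov's noise parameters, with bounds in terms of disagreement. Wang and Singh (2016) adapt to these parameters for linear separators. We know of no published result that competes with a learner informed of the whole noise law. The idea of competing with an algorithm that knows the instance up to rearrangement comes from other subjects (Orlitsky and Suresh, 2015; Valiant and Valiant, 2016; Afshani, Barbay, and Chan, 2017).

### 1.3 Summary of Main Results

All results concern binary labels, finite VC dimension, and well-specified noise.

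- One selective sampler attains the optimal trade-off for every type, up to factors $d^2\,\mathrm{polylog}(dT)$ in the queries and in the regret plus one (Theorem 1).
- It is therefore near-minimax for all noise models defined through the law of the noise rate, if the marginal is atomless or the model is closed under averaging (Corollary 3).
- A quantity that makes no reference to algorithms describes the optimal curve up to the same factors. Its lower bound also holds for pool-based learners (Theorems 6–8).
- No algorithm can similarly compete with learners that know the margin function itself (Proposition 4).

## 2 Noise-Dependent Analysis

### 2.1 Baseline: Learners That Know the Type

Fix a nondecreasing budget $q:\mathbb N\to[1,\infty)$. Let
$$K_T=c\,d^2\log^{28}(2dT),$$
where $c$ is a sufficiently large numerical constant. We have not tried to reduce the logarithmic exponent.

**Theorem 1.** *There is a selective sampler $\mathcal A_q$, depending only on $\mathcal H$ and $q$, with the following properties for every $T$.*

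1. *It makes at most $K_Tq(T)$ queries in the first $T$ rounds.*
2. *For every type $(\mathcal P,\lambda)$ and every selective sampler $\mathcal A'$ satisfying $\mathcal Q_t(\mathcal A';\mathcal P,\lambda)\le q(t)$ for all $t\le T$,*
$$\mathcal R_T(\mathcal A_q;\mathcal P,\lambda)\le K_T\big(\mathcal R_T(\mathcal A';\mathcal P,\lambda)+1\big).$$

The competitor may be designed for the particular $\mathcal P$, $\lambda$ and $T$. A constant budget $q\equiv Q$ selects one point of the trade-off curve, while a growing budget follows a path across horizons.

We allow $G$ to be random given $X$ in order to accommodate atoms. In their absence this changes nothing.

**Proposition 2.** *If $\mathcal P$ is atomless, then for every $\mathcal A$ the values $\mathcal R_T(\mathcal A;\mathcal P,\lambda)$ and $\mathcal Q_T(\mathcal A;\mathcal P,\lambda)$ are unchanged when the suprema are restricted to instances with $\gamma(X)\sim\lambda$.*

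Given $\mathcal P$, any set $\Lambda$ of laws defines a *noise model*: the pairs $(f^\star,\gamma)$ for which the law of $\gamma(X)$ lies in $\Lambda$. Call $\Lambda$ *closed under averaging* if, whenever it contains the law of a random variable, it contains the laws of all its conditional expectations.

**Corollary 3.** *Suppose $\mathcal P$ is atomless or $\Lambda$ is closed under averaging. Then Theorem 1 holds, for the same $\mathcal A_q$, with all worst cases taken over the noise model defined by $\Lambda$.*

The following models are closed under averaging:

- uniform noise, $\gamma\equiv b$;
- Massart noise, $\gamma\ge b$;
- benign noise, $\mathbb E\gamma\ge1-2\nu$;
- Tsybakov noise in the form $\mathbb E(u-\gamma)_+\le Au^{1+\beta}$ for all $u>0$, which is equivalent to the usual tail condition up to the constant $A$.

### 2.2 An Example: The Location of the Noise Cannot Be Revealed

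Theorem 1 hides from the competitor only the target and the placement of the noise. Revealing the placement makes the theorem false, even for two classifiers.

**Proposition 4.** *Let $\mathcal P$ be uniform on $[0,1]$, and let $\mathcal H$ consist of the two constant classifiers. For every $T$ and every selective sampler, there are a target and a set $Z$ such that its regret under $\gamma=\mathbb 1_Z$ is at least $\sqrt T/17$. A sampler that knows $Z$ has regret at most 1 for both targets, using at most one query.*

The results of this section are proved in Appendix C.

## 3 A General Lower Bound

For $u,v\in[-1,1]$, let $\mathrm{kl}(u,v)$ be the Kullback–Leibler divergence, in nats, of the law on $\{-1,1\}$ with mean $u$ from the law with mean $v$. Put $\kappa(u,v)=\min\{1,\mathrm{kl}(u,v)\}$.

**Definition 5.** Fix a type $(\mathcal P,\lambda)$. An *$(n,m,\varepsilon)$-confusing family* consists of a function $\bar\eta:\mathcal X\to[-1,1]$ and a finitely supported distribution $\pi$ on triples $(h,h',\gamma')\in\mathcal H^2\times\Gamma(\mathcal P,\lambda)$, satisfying two conditions.

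1. Every triple in the support has $\int_{\{h\ne h'\}}\gamma'\,d\mathcal P\ge\varepsilon$.
2. Every measure $\mu\le n\mathcal P$ of total mass at most $m$ has $\int\iota\,d\mu\le2^{-11}$, where
$$\iota(x)=\mathbb E_\pi\big[\kappa(\bar\eta(x),\gamma'(x)h(x))+\kappa(\bar\eta(x),\gamma'(x)h'(x))\big].$$

Let $\varepsilon^\star(n,m)$ be the supremum of the $\varepsilon\ge0$ for which such a family exists.

The measure $\mu$ describes a way of spending $m$ queries among $n$ points. Comparing many hypotheses with one reference labeling goes back to Hegedüs (1995) and Dasgupta (2005). It also underlies the decision-estimation coefficient (Foster, Golowich, and Han, 2023). Here it is essential that each pair may carry its own arrangement of the noise.

**Theorem 6.** *Suppose a pool-based learner with $n$ points makes at most $m$ expected queries on every instance of type $(\mathcal P,\lambda)$. Then its worst-case expected excess risk over this type is at least $\varepsilon^\star(n,m)/8$. Likewise, a selective sampler with $\mathcal Q_n(\mathcal A';\mathcal P,\lambda)\le m$ has $\mathcal R_n(\mathcal A';\mathcal P,\lambda)\ge n\,\varepsilon^\star(n,m)/8$.*

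The proof is in Appendix A.

## 4 A General Algorithm That Does Not Know the Type

We first give a streaming procedure with parameters $n\ge2$ and $1\le m\le n$, both powers of two. Set
$$\ell=\lceil c_0\log n\rceil,\quad R=\ell^2+1,\quad B=R(\ell+1),\quad D=2RB,\quad\delta=D^{-2}.$$
Let $L=\lceil c_1d\log(dn)\rceil$, let $M$ be the least power of two that is at least $200LD^2$, and let $N=Mn$. We take the numerical constant $c_0$, and then $c_1$, sufficiently large. In particular,
$$2^\ell\ge n/\delta,\qquad L\ge10d\ln(N+1).\tag{1}$$

As in Dasgupta (2005), the procedure works with *edges*, meaning pairs of classifiers. It runs in *stages*. A stage starts with an edge set $E_0$ and shrinks a subset $E\subseteq E_0$ over $R$ *passes*.

Given $E$, the *center* $f(x)$ is the label $y$ that maximizes the number of edges whose endpoints both predict $y$ at $x$, with ties broken toward $1$. An edge *dissents* at $x$ if some endpoint differs from $f(x)$. The number of dissenting edges is the quantity $\mathrm{Split}(E,x)$ of Hanneke and Yang (2021). It cannot increase when $E$ shrinks. Define
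$$a(x)=\frac{\mathrm{Split}(E,x)}{|E_0|},\qquad j(x)=\min\{\ell,\lfloor\log(1/a(x))\rfloor\},$$
with $j(x)=\ell$ if $a(x)=0$. We call $j(x)$ the *level* of $x$.

Each pass $r$ records a level function $j_r$. During pass $r$, the *entry time* of $x$ is the least $r'<r$ with $j_{r'}(x)=j(x)$, or $r$ if there is none. Points with the same level and entry time form a *cell*. This gives a partition $\mathcal C$ with at most $B$ cells. For a cell $C$ of level $j$, write $\alpha_C=2^{-j}$. On $C$ we have $a\le\alpha_C$, and also $a>\alpha_C/2$ unless $j=\ell$.

The subroutine below maintains a finite set $V\subseteq\mathcal H$. It applies confidence-based elimination, as in Balcan, Beygelzimer, and Langford (2006), separately within each cell.

**Subroutine: Probe$(\phi,\mathcal C,f)$**

0. Read $\phi N$ new points, querying the first $\phi Mm$ that fall in each cell.
1. For all $h,g\in V$ and $C\in\mathcal C$, consider the two sets $S=C\cap\{h\ne g\}$ and $S=C\cap\{h\ne g=f\}$. Let $N_S$ count the points just queried in $S$, and let $Z_{h,S}$ be the sum of $-Y_ih(X_i)$ over them.
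2. Remove from $V$ every $h$ that has $Z_{h,S}>\sqrt{2LN_S}+6L$ for one of its sets $S$.

**Algorithm: TrimSplit$(n,m)$**

0. Read $N$ points. Let $V=V_0$ contain one member of $\mathcal H$ for each labeling of these points realized by $\mathcal H$. Let $E_0$ contain all pairs of distinct members of $V_0$.
1. If $E_0=\emptyset$, return any $\hat h\in V$ (or any member of $V_0$ if $V$ is empty). Otherwise start a stage with $E=E_0$, $E'=\emptyset$ and $r=1$.
2. Start a *sweep* by computing $f,a,j,\mathcal C$ from $E$.
3. For $\phi=1/(Mm),\,2/(Mm),\,4/(Mm),\ldots,1$, run Probe$(\phi,\mathcal C,f)$. After each probe, if at least $\phi|E_0|$ edges of $E$ have an endpoint outside $V$, delete all such edges from $E$, *abort* the sweep, and go to Step 2.
4. Record the current $E,f,a,j,\mathcal C$ as $E_r,f_r,a_r,j_r,\mathcal C_r$.
5. Read $N$ new points without querying. For each $C\in\mathcal C_r$, move from $E$ to $E'$ every edge that dissents from $f_r$ at more than a $D\alpha_C$ fraction of the new points in $C$.
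6. If $r<R$, increase $r$ by one and go to Step 2. Otherwise set $E_0=E'$ and go to Step 1.

An aborted sweep deletes edges in proportion to its cost. A completed sweep shows that the average margin in every cell is too small to be useful. Step 5 postpones the edges that dissent unusually often. All other edges are discarded at the end of the stage.

The analysis justifies discarding them as follows. Suppose a discarded edge joins a near-copy of the target to a poor classifier that survived. Then some cell contains undetected signal. We move this signal onto the disagreement sets of many other pairs, preserving the noise law exactly. This produces a confusing family, so a learner that knows the type must also perform poorly.

**Theorem 7.** *TrimSplit$(n,m)$ always reads at most $K(n)\,n$ points and makes at most $K(n)\,m$ queries, where $K(n)=5DLM\lesssim d^2\log^{17}(dn)$. On every instance of every type, with probability at least $1-1/n$,*
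$$\mathrm{ex}(\hat h)\le176D^2\big(\varepsilon^\star(n,m)+1/n\big).$$

Here $D^2\lesssim\log^{10}n$. By Theorem 6, this streaming procedure therefore nearly matches every pool-based learner that knows the type.

The sampler $\mathcal A_q$ runs in epochs $k=1,2,\ldots$. Epoch $k$ lasts exactly $K(2^k)2^k$ rounds. It runs TrimSplit$(2^k,m_k)$, where $m_k$ is the least power of two that is at least $\min\{q(2^k),2^k\}$. Its predictions use the output of the previous epoch, or an arbitrary classifier when $k=1$.

**Theorem 8.** *Fix a type and let $\Psi_T=\max_{n\le T}n\,\varepsilon^\star(n,q(n))$. Every competitor $\mathcal A'$ as in Theorem 1 has $\mathcal R_T(\mathcal A';\mathcal P,\lambda)\ge\Psi_T/8$. The sampler $\mathcal A_q$ makes at most $K_Tq(T)$ queries in $T$ rounds and satisfies*
$$\mathcal R_T(\mathcal A_q;\mathcal P,\lambda)\le (K_T/8)(\Psi_T+1).$$

Theorem 7 is proved in Appendix B, and Theorem 8 in Appendix C.

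## 5 Conclusions

With well-specified noise, knowing the marginal and the exact noise law is worth at most a factor $d^2\,\mathrm{polylog}(dT)$ to a selective sampler. One algorithm thus serves for all the usual well-specified noise models along the whole trade-off curve.

We do not know whether the quadratic dependence on $d$ is necessary. The algorithm enumerates a cover and is not efficient in high dimension. Its local elimination tests need the Bayes classifier to lie in $\mathcal H$, so the agnostic case is not covered. Finally, the benchmark takes a worst case over targets, so it does not address the target-dependent question of Hanneke and Yang (2021).

## References

P. Afshani, J. Barbay, and T. M. Chan. Instance-optimal geometric algorithms. *Journal of the ACM*, 64(1), 2017.

M.-F. Balcan, A. Beygelzimer, and J. Langford. Agnostic active learning. *ICML*, 2006.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

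R. Camilleri, Z. Xiong, M. Fazel, L. Jain, and K. Jamieson. Selective sampling for online best-arm identification. *NeurIPS*, 2021.

S. Dasgupta. Coarse sample complexity bounds for active learning. *NeurIPS*, 2005.

O. Dekel, C. Gentile, and K. Sridharan. Selective sampling and active learning from single and multiple teachers. *JMLR*, 13, 2012.

D. J. Foster, N. Golowich, and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.

S. Hanneke. Rates of convergence in active learning. *Annals of Statistics*, 39(1), 2011.

S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

S. Hanneke and L. Yang. Toward a general theory of online selective sampling: Trading off mistakes and queries. *AISTATS*, 2021.

T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

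B. Huang, S. Salgia, and Q. Zhao. Disagreement-based active learning in online settings. arXiv:1904.09056, 2019.

J. Katz-Samuels, J. Zhang, L. Jain, and K. Jamieson. Improved algorithms for agnostic pool-based active classification. *ICML*, 2021.

V. Koltchinskii. Rademacher complexities and bounding the excess risk in active learning. *JMLR*, 11, 2010.

A. Orlitsky and A. T. Suresh. Competitive distribution estimation: Why is Good-Turing good. *NeurIPS*, 2015.

E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. *NeurIPS*, 2023.

A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. *NeurIPS*, 2023.

G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.

Y. Wang and A. Singh. Noise-adaptive margin-based active learning and lower bounds under Tsybakov noise condition. *AAAI*, 2016.

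## A Proof of the Lower Bound

*Proof of Theorem 6.* Fix an $(n,m,\varepsilon)$-confusing family. Modify the learner so that it halts with a fixed classifier whenever it is about to exceed $16m$ queries. By Markov's inequality, this affects a run with probability at most $1/16$ on each instance of the type.

Run the modified learner on the reference distribution, which has marginal $\mathcal P$ and $\mathbb E[Y\mid X]=\bar\eta(X)$. Call the law of this run $\mathbb P_0$. Let $\mu(A)$ be the expected number of queried points in $A$. Then $\mu\le n\mathcal P$ and $\mu(\mathcal X)\le16m$. Applying Definition 5 to $\mu/16$ gives $\int\iota\,d\mu\le2^{-7}$. Hence some triple $(h,h',\gamma')$ has
$$J_g:=\int\kappa(\bar\eta,\gamma'g)\,d\mu\le2^{-7}\qquad\text{for both }g\in\{h,h'\}.$$

Let $\mathbb P_g$ be the law of the run on the instance $(g,\gamma')$. Stop the transcript just before it first receives a label at a point with $\mathrm{kl}(\bar\eta,\gamma'g)>1$. Under $\mathbb P_0$, such a stop has probability at most $J_g$. By the chain rule, the divergence of the stopped transcript's law under $\mathbb P_0$ from its law under $\mathbb P_g$ is at most $J_g$. For any event $F$, apply Pinsker's inequality to the event that $F$ occurs without a stop. This gives
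$$\mathbb P_g(F)\ge\mathbb P_0(F)-J_g-\sqrt{J_g/2}\ge\mathbb P_0(F)-1/8.$$

The excess risks of any classifier under $(h,\gamma')$ and $(h',\gamma')$ sum to at least $\varepsilon$. So for one $g\in\{h,h'\}$, the event that the output has excess risk at least $\varepsilon/2$ under $(g,\gamma')$ has $\mathbb P_0$-probability at least $1/2$. For the original learner on that instance, its probability is at least $1/2-1/8-1/16>1/4$. This proves the first claim.

For the second, run $\mathcal A'$ through the pool in order, and output the prediction rule it had at the start of a uniformly random round $t\le n$. The expected excess risk of this learner is the regret of $\mathcal A'$ divided by $n$. ∎

## B Proofs for the Algorithm

Fix an instance. For a cell $C$ of positive mass and a set $S\subseteq C$, define
$$n_C=\min\{m,n\mathcal P(C)\},\qquad\bar\gamma_C=\mathbb E[\gamma\mid C],$$
$$p_C(S)=\mathcal P(S\mid C),\qquad s_C(S)=\mathbb E[\gamma\mathbb 1_S\mid C],\qquad z_C(S)=\frac{s_C(S)^2}{p_C(S)},$$
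with $0/0=0$. Note that $z_C\le s_C\le p_C\le1$. For cells of mass zero, set all these quantities to zero.

**Lemma 9.** *The resource bounds of Theorem 7 hold.*

*Proof.* At each point of $C\in\mathcal C_r$, at most $\alpha_C|E_0|$ edges dissent. By Markov's inequality on the sample, Step 5 moves at most $|E_0|/D$ edges per cell. A stage therefore moves at most $RB|E_0|/D=|E_0|/2$ edges. Sauer's lemma gives $|V_0|\le(N+1)^d$, so by (1) there are at most $L$ stages.

A sweep ending at scale $\phi$ reads at most $2\phi N$ points and makes at most $2\phi BMm$ queries. If it is aborted, it deletes at least $\phi|E_0|$ edges. Hence the final scales of the aborted sweeps in a stage sum to at most 1. Each stage also has $R$ completed sweeps and $R$ executions of Step 5.

In total, the algorithm reads at most $N+L(3R+2)N\le5DLN$ points and makes at most $L(2R+2)BMm\le5DLMm$ queries. The estimate of $K(n)$ follows from $D\lesssim\log^5n$. ∎

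**Lemma 10.** *With probability at least $1-1/n$, the following hold throughout the run.*

(a) *Some $h^\circ\in V_0$ with $\mathcal P(h^\circ\ne f^\star)\le1/n$ is never removed from $V$.*

(b) *After Probe$(\phi,\mathcal C,f)$, every $h\in V$ and $C\in\mathcal C$ satisfy $\phi\,n_Cz_C(S)<\delta$, both for $S=C\cap\{h\ne f^\star\}$ and for $S=C\cap\{h\ne f^\star=f\}$.*

(c) *If an edge remains in $E$ after Step 5 of pass $r$, then each of its endpoints $h$ satisfies*
$$\mathcal P(C\cap\{h\ne f_r\})\le4D\alpha_C\mathcal P(C)+1/n\qquad\text{for all }C\in\mathcal C_r.$$

*Proof.* Let $h^\circ\in V_0$ agree with $f^\star$ on the initial $N$ points. We use the following bound of Blumer et al. (1989). If $\epsilon N\ge8$, the probability that some $h\in\mathcal H$ agrees with $f^\star$ on $N$ iid points but has $\mathcal P(h\ne f^\star)>\epsilon$ is at most $2(2N+1)^d2^{-\epsilon N/2}$. By (1), except with probability $1/(2n)$,
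$$\mathcal P(h^\circ\ne f^\star)\le L/N\le1/n.$$
Assume this holds. Each concentration bound below is applied conditionally on the history before the relevant sample, and fails with probability at most $e^{-L}$. First, by Chernoff's bound, a probe reads at most $3L$ points with $h^\circ\ne f^\star$.

(a) Condition on the unlabeled points of a probe. These determine which points are queried. The variables $Y_if^\star(X_i)$ are independent and have nonnegative means. For each test set $S$ of $h^\circ$, Hoeffding's inequality bounds the sum of $-Y_if^\star(X_i)$ over the queried points in $S$ by $\sqrt{2LN_S}$. Replacing $f^\star$ by $h^\circ$ adds at most $6L$. So $h^\circ$ is not removed.

(b) Let $h\in V$ before the probe, and suppose one of the stated sets $S$ has $\phi n_Cz\ge\delta$. Here $p,s,z$ denote $p_C(S),s_C(S),z_C(S)$. Then $\phi Mn_C\ge\phi Mn_Cz\ge200L$. By Chernoff's bound, the number $k$ of queried points in $C$ is at least $\phi Mn_C/2$. Thus $kz\ge100L$.

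Given the cells of the points read, these $k$ examples are iid from the distribution conditioned on $C$. The variable $-Yh(X)\mathbb 1_S(X)$ then has mean $s$ and second moment $p$. Bernstein's inequality gives
$$Z_{h,S}\ge ks-\sqrt{2kpL}-2L,\qquad N_S\le2kp+2L.$$
Let $S'$ be the set obtained by replacing $f^\star$ with $h^\circ$ in the definition of $S$. The probe tests $S'$, and at most $3L$ queried points lie in $S\triangle S'$. Consequently,
$$Z_{h,S'}-\sqrt{2LN_{S'}}-6L\ge ks-4\sqrt{kpL}-15L.$$
Since $kz\ge100L$, we have $\sqrt{kpL}\le ks/10$ and $L\le ks/100$. The right side is positive, so $h$ is removed.

(c) Fix $h\in V_0$ and $C$, and put $A=C\cap\{h\ne f_r\}$. In Step 5, at most $2N\mathcal P(C)+2L$ points fall in $C$. Also, either $N\mathcal P(A)\le8L$, or at least $N\mathcal P(A)/2$ points fall in $A$. If an edge containing $h$ remains, then
$$\mathcal P(A)\le\max\{8L/N,\ 4D\alpha_C\mathcal P(C)+4DL/N\},$$
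which implies (c).

By Lemma 9 there are at most $N^2$ probes and executions of Step 5 in total. Each requires at most $10B|V_0|\le(N+1)^{d+1}$ concentration bounds. Their total failure probability is at most $(N+1)^{d+3}e^{-L}\le1/(2n)$. ∎

For the rest of this appendix, assume the event of Lemma 10. The next three lemmas concern any fixed stage.

**Lemma 11.** *For every pass $r$ and every $C\in\mathcal C_r$, we have $n_C\alpha_C\bar\gamma_C^2\le64(2\ell+3)\delta$.*

*Proof.* At level $\ell$, this follows from (1). Otherwise assume $\mathcal P(C)>0$, and write $\alpha=\alpha_C$ and $f=f_r$.

Let the measure $W$ assign mass $1/(2|E_0|)$ to each endpoint of each edge of $E_r$, counted with multiplicity. Its total mass is $\omega=|E_r|/|E_0|\le1$. For $x\in C$, the definitions give
$$\alpha/4\le W(h(x)\ne f(x))\le\alpha,\qquad W(h(x)=f(x))\ge\omega/2,\qquad\omega\ge\alpha/2.$$
Let $z_h$ be the larger value of $z_C$ on the two sets in Lemma 10(b). We claim that
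$$\int z_h\,dW\ge\alpha\bar\gamma_C^2/64.\tag{2}$$
For any sets $S_h$, Cauchy–Schwarz gives
$$\Big(\int s_C(S_h)\,dW\Big)^2\le\int z_C(S_h)\,dW\cdot\int p_C(S_h)\,dW.$$

Suppose first that $\mathbb E[\gamma\mathbb 1_{\{f=f^\star\}}\mid C]\ge\bar\gamma_C/2$. Take $S_h=C\cap\{h\ne f^\star=f\}$. The integral of $s_C(S_h)$ is at least $\alpha\bar\gamma_C/8$, and that of $p_C(S_h)$ is at most $\alpha$. This gives (2).

Otherwise, $\mathbb E[\gamma\mathbb 1_{\{f\ne f^\star\}}\mid C]\ge\bar\gamma_C/2$. Take $S_h=C\cap\{h\ne f^\star\}$. The integral of $s_C(S_h)$ is at least $\omega\bar\gamma_C/4$, and that of $p_C(S_h)$ is at most $\omega$. Since $\omega\ge\alpha/2$, this again gives (2).

Now put $\zeta_h=n_Cz_h/\delta$, so that $\zeta_h\le m/\delta\le\min\{2^\ell,Mm\}$. If $\zeta_h\ge2^i$ for an integer $i\ge0$, then the completed sweep includes the scale $2^{-i}$, and $h$ is outside $V$ after that probe. The sweep was not aborted, so $W(\zeta_h\ge2^i)\le2^{-i}$. Therefore
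$$\int\zeta_h\,dW\le1+\sum_{i=0}^{\ell}2^{i+1}2^{-i}=2\ell+3.$$
Combining this with (2) proves the lemma. ∎

Call $C\in\mathcal C_r$ *light* if $\alpha_C\mathcal P(C)\le1/n$. Call it *stable* if $r<R$ and at least half of its mass has the same level under $j_{r+1}$ as under $j_r$.

**Lemma 12.** *The light cells and stable cells of $\mathcal C_1,\ldots,\mathcal C_R$ together cover $\mathcal X$.*

*Proof.* For each $x$, the levels $j_1(x),\ldots,j_R(x)$ are nondecreasing. If one equals $\ell$, the corresponding cell is light. Otherwise, since $R=\ell^2+1$, the level of $x$ is constant over $\ell+1$ consecutive passes.

Over these passes, the entry time of $x$ is also constant. Each successive cell containing $x$ therefore consists exactly of the points of the preceding cell that kept their level. If none of the first $\ell$ cells is stable, the last has mass at most $2^{-\ell}\le1/n$, and so is light. ∎

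The next lemma turns undetected signal into a confusing family of the same type.

**Lemma 13.** *Let $C\in\mathcal C_r$ be stable and not light. Suppose $S^\star\subseteq C$ satisfies $p_C(S^\star)\le11D\alpha_C$ and $n_Cz_C(S^\star)\le\delta$. Then*
$$\int_{S^\star}\gamma\,d\mathcal P\le352D\,\varepsilon^\star(n,m).$$

*Proof.* Write $\alpha=\alpha_C$, $f=f_r$, $p=p_C(S^\star)$ and $s=s_C(S^\star)$. We may assume $s>0$. Let $b=s/p\le1$ be the average margin on $S^\star$. We construct a confusing family with $\varepsilon=s\mathcal P(C)/(352D)$.

*Step 1: the pairs.* Since $C$ is stable and not light, $a_{r+1}>\alpha/2$ on at least half of its mass. In particular, $\omega=|E_{r+1}|/|E_0|$ is positive. Let $w$ be the law of a uniformly random endpoint of a uniformly random edge of $E_{r+1}$. Wherever $a_{r+1}>\alpha/2$, each label has $w$-probability at least $\alpha/(4\omega)$.

Draw $h,h'$ independently from $w$, and put $S=C\cap\{h\ne h'\}$. The inequality $2u(1-u)\ge\min\{u,1-u\}$ gives
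$$\mathbb E\,p_C(S)\ge\frac{\alpha}{8\omega}.$$
All edges of $E_{r+1}$ remained after Step 5 of pass $r$. Since $C$ is not light, Lemma 10(c) shows that $p_C(S)\le10D\alpha$ always. Hence the event $p_C(S)\ge\alpha/16$ has probability at least $1/(160D\omega)$.

Let $\pi$ be the law of $(h,h')$ conditioned on this event. Because $E_{r+1}\subseteq E_r$, we have $w(h(x)\ne f(x))\le a_r(x)/\omega$ for every $x\in\mathcal X$. It follows that
$$\pi\big(h(x)\ne f(x)\text{ or }h'(x)\ne f(x)\big)\le320D\,a_r(x).\tag{3}$$

*Step 2: the margins.* Let $\bar\gamma$ equal $\bar\gamma_{C'}$ on each cell $C'\in\mathcal C_r$. Drawing $G$ from its conditional law given the cell of $X$ shows that $\bar\gamma\in\Gamma(\mathcal P,\lambda)$. We now assign a margin function $\gamma'$ to each pair in the support of $\pi$.

If $b\le2\bar\gamma_C$, take $\gamma'=\bar\gamma$. Since $\alpha\ge p/(11D)$,
$$\int_S\gamma'\,d\mathcal P\ge\mathcal P(C)\cdot\frac\alpha{16}\cdot\frac b2\ge\varepsilon.$$

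Suppose instead that $b>2\bar\gamma_C$. Then $\bar\gamma_C<1/2$, and $pb=s\le\bar\gamma_C$ gives $p<1/2$. Define
$$\theta=\frac{p}{176D\,p_C(S)}\le1,\qquad\psi=\theta\big(\mathbb 1_S-p_C(S)\big)\ \text{ on }C.$$
The function $\psi$ has mean zero on $C$ and takes values in $[-p,1]$.

Let $\lambda_1$ and $\lambda_0$ be the true conditional laws of $G$ on $S^\star$ and on $C\setminus S^\star$. At $x\in C$, draw $G$ from $\lambda_1$ with probability $p+(1-p)\psi(x)\in[0,1]$, and from $\lambda_0$ otherwise. This probability averages to $p$, so the law of $G$ given $C$ is unchanged. Treat the other cells as before. The overall law of $G$ is then exactly $\lambda$, and the resulting margin function is
$$\gamma'=\bar\gamma+(b-\bar\gamma_C)\,\psi\,\mathbb 1_C\ \in\ \Gamma(\mathcal P,\lambda).$$
Since $b\theta p_C(S)\le s\le\bar\gamma_C$, we have $\gamma'\ge(b-\bar\gamma_C)\theta\ge b\theta/2$ on $S$. Therefore
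$$\int_S\gamma'\,d\mathcal P\ge\mathcal P(C)\,p_C(S)\,b\theta/2=\varepsilon.$$
Condition 1 of Definition 5 thus holds in both cases.

*Step 3: the information.* Take $\bar\eta=\bar\gamma f$. We use the bound
$$\kappa(u,v)\le16(u-v)^2\qquad\text{if }|u|\le1/2\text{ or }v=\pm u.\tag{4}$$
This is immediate if $u=v$ or $|u-v|\ge1/4$. In the remaining cases $|v|\le3/4$, and it follows from the chi-squared bound $\mathrm{kl}(u,v)\le(u-v)^2/(1-v^2)$.

The function $\gamma'$ differs from $\bar\gamma$ only where $\bar\gamma<1/2$. So (4) applies everywhere, and for $g\in\{h,h'\}$,
$$\kappa(\bar\eta,\gamma'g)\lesssim\bar\gamma^2\,\mathbb 1_{\{g\ne f\}}+(\gamma'-\bar\gamma)^2.$$
The difference $|\gamma'-\bar\gamma|$ is at most $s/(11D\alpha)$ on $S$, at most $s/(176D)$ on $C\setminus S$, and zero elsewhere. By (3), for $x$ in any cell $C'\in\mathcal C_r$,
$$\iota(x)\lesssim D\alpha_{C'}\bar\gamma_{C'}^2+\frac{s^2}{D\alpha}\mathbb 1_C(x).$$

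Any measure $\mu$ allowed in Definition 5 has $\mu(C')\le n_{C'}$. Our hypotheses give $n_Cs^2\le\delta p\le11D\alpha\delta$. Together with Lemma 11, this yields
$$\int\iota\,d\mu\lesssim DB\ell\delta+\delta=\frac{\ell}{2R}+\frac1{D^2}\lesssim\frac1\ell.$$
The implied constant does not depend on $c_0$ or $c_1$. Since $\ell\ge c_0$, a sufficiently large $c_0$ makes the integral at most $2^{-11}$. ∎

*Proof of Theorem 7.* Lemma 9 gives the resource bounds. Assume the event of Lemma 10, so that $\hat h$ belongs to the final set $V$. If $\hat h=h^\circ$, its excess risk is at most $1/n$.

Otherwise, the edge $\{\hat h,h^\circ\}$ is never deleted in Step 3. Consider the last stage whose initial edge set contains it. In that stage it is never moved to $E'$. For any cell $C$ recorded in this stage, put $S^\star=C\cap\{\hat h\ne f^\star\}$. Parts (a) and (c) of Lemma 10 give
$$\mathcal P(S^\star)\le8D\alpha_C\mathcal P(C)+3/n\le11D\max\{\alpha_C\mathcal P(C),1/n\}.$$

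A light cell therefore contributes at most $11D/n$ to $\mathrm{ex}(\hat h)$. If $C$ is stable and not light, then $p_C(S^\star)\le11D\alpha_C$. Moreover, $\hat h$ survived the probe with $\phi=1$, so $n_Cz_C(S^\star)<\delta$. By Lemma 13, this cell contributes at most $352D\varepsilon^\star(n,m)$.

By Lemma 12 these cells cover $\mathcal X$, and there are at most $RB=D/2$ of them. Summing their contributions proves the theorem. ∎

## C Proofs for the Noise-Dependent Analysis

*Proof of Theorems 8 and 1.* Regret is nondecreasing in the horizon, so the lower bound $\Psi_T/8$ follows from Theorem 6.

The first epoch contributes at most $2K(2)$ to both the regret and the number of queries. If epoch $k\ge2$ has begun by time $T$, then $2^k\le K(2^{k-1})2^{k-1}\le T$. Hence there are at most $\log T$ such epochs, and each makes at most $2K(2^k)q(T)$ queries. This proves the query bound.

Fix such an epoch and put $n=2^{k-1}$. Every measure $\mu\le n\mathcal P$ of mass at most $q(n)$ has mass at most $m_{k-1}$. Thus
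$$\varepsilon^\star(n,m_{k-1})\le\varepsilon^\star(n,q(n))\le\Psi_T/n.$$
By Theorem 7, including its failure probability, the classifier used in epoch $k$ has expected excess risk $\lesssim(\Psi_T+1)\log^{10}(n)/n$. It is independent of the examples in that epoch. The epoch has length $2nK(2n)$, so its regret is
$$\lesssim d^2\log^{27}(2dT)\,(\Psi_T+1).$$
Summing over the epochs proves Theorem 8. Combining its upper and lower bounds proves Theorem 1. ∎

*Proof of Proposition 2.* Fix an instance and $\xi>0$. Since $\mathcal P$ is atomless, we can partition $\mathcal X$, up to a null set, into finitely many sets $A$ of mass in $(0,\xi]$, on each of which $\gamma$ varies by at most $\xi$. On each $A$, choose a function $U_A$ that is uniform on $[0,1)$ under $\mathcal P(\cdot\mid A)$. Let $F_A^{-1}$ be the quantile function of $G$ given $X\in A$. For shifts $\tau=(\tau_A)$, define
$$\gamma_\tau(x)=F_A^{-1}\big((U_A(x)+\tau_A)\bmod1\big),\qquad x\in A.$$
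For every $\tau$, the variable $\gamma_\tau(X)$ has law $\lambda$.

Choose the shifts independently and uniformly, keeping the same target. With probability at least $1-T^2\xi$, the first $T$ points lie in distinct sets $A$. Given such points, and averaging over $\tau$, their labels are independent and have means within $\xi$ of $\gamma(X_t)f^\star(X_t)$.

The law of the first $T$ examples under this mixture is therefore within $T^2\xi+T\xi$ of the original law in total variation. Regret and expected queries are expectations of functions of these examples that are bounded by $T$ in absolute value. A mixture average is at most the supremum over $\tau$, so letting $\xi\to0$ proves the claim. ∎

*Proof of Corollary 3.* Take an instance of the model, and let $\lambda\in\Lambda$ be the law of its margin. The competitor's worst-case regret and queries over the type $(\mathcal P,\lambda)$ are at most those over the model. For atomless $\mathcal P$, this follows from Proposition 2. If $\Lambda$ is closed under averaging, it holds because the model contains every instance of the type. Now apply Theorem 1. ∎

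*Proof of Proposition 4.* Let $u=1/(4\sqrt T)$, and let $\lambda$ be the Bernoulli law with mean $u$. Taking $G$ independent of $X$ gives $\gamma\equiv u$. The divergence between the laws of $T$ labeled examples under the two targets is at most $4Tu^2/(1-u^2)\le4/15$. By Pinsker's inequality, their total variation distance is less than $1/2$.

In each round, the probabilities of $\hat Y_t\ne f^\star(X_t)$ under the two targets therefore sum to at least $1/2$. One target gives regret at least $uT/4=\sqrt T/16$. By Proposition 2, some instance with $\gamma=\mathbb 1_Z$ gives regret at least $\sqrt T/17$.

A sampler that knows $Z$ can query the first point in $Z$ and predict its label from then on. That label is noiseless, and points outside $Z$ contribute no regret. Its regret is therefore at most 1. ∎
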